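# A short proof of the operator interpretation of the weighted pseudoinverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real matrices $A$, $M$, $L$ of compatible sizes and arbitrary ranks, the weighted pseudoinverse $A_{ML}^\dagger$ sends $b$ to the shortest solution of the generalized least squares (GLS) problem $\min\|Lx\|_2$ s.t. $\|M(Ax-b)\|_2=\min$. H. Li proved that $A_{ML}^\dagger$ is an orthogonal projector followed by the Moore–Penrose pseudoinverse of an operator between two finite-dimensional Hilbert spaces. We prove this theorem in one paragraph by comparing objective functions, without optimality conditions, adjoints or an explicit solution formula. We then show that Li's generalized Moore–Penrose equations are Penrose's equations for this operator, which gives their validity and the uniqueness of their solution in one step. We also recover the expression of $A_{ML}^\dagger$ by the generalized singular value decomposition (GSVD) and the exactness of generalized LSQR at termination in exact arithmetic.

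**Key words.** generalized least squares, weighted pseudoinverse, Moore–Penrose equations, GSVD, generalized LSQR

**MSC codes.** 15A09, 65F10, 65F20

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{q\times m}$, $L\in\mathbb R^{p\times n}$ and $b\in\mathbb R^m$, the generalized least squares (GLS) problem is

$$
\min_{x\in\mathbb R^n}\|Lx\|_2\quad\text{s.t.}\quad\|M(Ax-b)\|_2=\min . \tag{1.1}
$$

We call $x$ *feasible* if it minimizes $\|M(Ax-b)\|_2$. No rank assumption is made, so (1.1) may have many solutions. The weighted pseudoinverse $A_{ML}^\dagger$ is the map from $b$ to the solution of least 2-norm.

Problems with singular weights were studied by Rao and Mitra [9, 13]. Eldén [3] gave the general solution of (1.1) and an explicit formula for $A_{ML}^\dagger$, and Corach and Maestripieri [2] extended his approach to Hilbert spaces by means of oblique projections. The main result of Li [6, Theorems 3.4 and 3.6] identifies $A_{ML}^\dagger$, up to a projector, with the ordinary pseudoinverse of an operator $\mathcal A$ whose domain carries the inner product given by

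$$
G=A^\top M^\top MA+L^\top L .
$$

Li uses this to characterize $A_{ML}^\dagger$ by five matrix equations and to design an iterative method.

The proof in [6] is the only one we know of the general statement, and it has three stages. The first derives optimality conditions for (1.1), with necessity proved by a $G$-orthogonal decomposition and sufficiency by a separate uniqueness argument. The second computes the adjoint of $\mathcal A$. The third matches the optimality conditions with those of the operator problem, one at a time.

In this paper we remove all three stages by comparing the two minimization problems directly. They have the same residual norm, and on the feasible set their squared objectives differ by a constant. Apart from the definition of the pseudoinverse, the proof uses only the fact that a point has a unique nearest point in a subspace.

The idea of adding $\|MAx\|_2^2$ to $\|Lx\|_2^2$ is classical. The matrix $G$ occurs in the theory of Rao and Mitra [9, 13]. When $M=I$ and $A$, $L$ have no common null vector, the corresponding inner product is a standard way to turn a minimum seminorm problem into a minimum norm problem; see Locker and Prenter [8] and Engl, Hanke and Neubauer [4, Chapter 8]. We claim no novelty for that idea, and the results are those of [3, 6]. Our contribution is to show that the idea, applied to the objective functions, proves the whole of Li's theorem, including singular $G$ and rank-deficient $M$, and to shorten the proofs of its applications.

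Section 2 recalls the pseudoinverse of an operator. Section 3 proves the main theorem and derives properties of $A_{ML}^\dagger$. Section 4 treats the iterative method, and Section 5 concludes.

We write $\mathcal R(\cdot)$ for a range, $\mathcal N(\cdot)$ for a null space, and $\mathcal P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. Zero-dimensional spaces are allowed.

## 2. Least squares and the pseudoinverse in Hilbert spaces

The facts in this section are standard [1]. Let $T:\mathcal X\to\mathcal Y$ be a linear map between finite-dimensional real Hilbert spaces, and let $y\in\mathcal Y$. A *least squares solution* of $Tv=y$ is a minimizer of $\|Tv-y\|_{\mathcal Y}$. The unique point of $\mathcal R(T)$ nearest to $y$ is $\mathcal P_{\mathcal R(T)}y$, so

$$
\text{all least squares solutions have the same image } Tv=\mathcal P_{\mathcal R(T)}y. \tag{2.1}
$$

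They form a coset of $\mathcal N(T)$. This coset has exactly one element of least norm, the one orthogonal to $\mathcal N(T)$, and by definition that element is $T^\dagger y$. The map $T^\dagger$ is linear. For a matrix, $\dagger$ refers to the Euclidean inner products.

The following characterization is needed only for Theorem 3.3.

**Theorem 2.1** (Penrose [12]). *A linear map $S:\mathcal Y\to\mathcal X$ equals $T^\dagger$ if and only if*

$$
STS=S,\qquad TST=T,\qquad (TS)^*=TS,\qquad (ST)^*=ST .
$$

*Proof.* For $S=T^\dagger$ the equations follow from $TT^\dagger=\mathcal P_{\mathcal R(T)}$, $T^\dagger T=\mathcal P_{\mathcal N(T)^\perp}$ and $\mathcal R(T^\dagger)\subseteq\mathcal N(T)^\perp$. Conversely, the equations make $TS$ the orthogonal projector onto $\mathcal R(T)$, so $Sy$ is a least squares solution. Since $ST$ is self-adjoint and vanishes on $\mathcal N(T)$, the vector $Sy=ST(Sy)$ is orthogonal to $\mathcal N(T)$. ∎

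## 3. The GLS problem and the weighted pseudoinverse

### 3.1. The GLS problem as an operator least squares problem

Put $P=M^\top M$ and $\Pi=\mathcal P_{\mathcal R(P)}=M^\dagger M$. Following [6], let $\mathcal X$ be $\mathcal R(G)$ with inner product $v^\top Gv'$, let $\mathcal Y$ be $\mathcal R(P)$ with inner product $u^\top Pu'$, and define

$$
\mathcal A:\mathcal X\to\mathcal Y,\qquad v\mapsto\Pi Av .
$$

Both spaces are Hilbert spaces, since a symmetric positive semidefinite matrix is positive definite on its range. The definition of $G$ and the identity $M\Pi=M$ give, for all $x\in\mathbb R^n$ and $u\in\mathbb R^m$,

$$
x^\top Gx=\|MAx\|_2^2+\|Lx\|_2^2,\qquad \|\Pi u\|_{\mathcal Y}=\|Mu\|_2 . \tag{3.1}
$$

We can now prove the main theorem. It combines Corollary 3.2 and Theorems 3.4 and 3.6 of [6].

**Theorem 3.1.** *Let $A$, $M$, $L$, $b$ be arbitrary, and let $x^\dagger=\mathcal A^\dagger\Pi b$ be the minimum $\mathcal X$-norm solution of $\min_{v\in\mathcal X}\|\mathcal Av-\Pi b\|_{\mathcal Y}$. Then the solution set of (1.1) is $x^\dagger+\mathcal N(G)$. The vector $x^\dagger$ is the only solution in $\mathcal R(G)$ and the unique solution of least 2-norm. Consequently,*

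$$
A_{ML}^\dagger=\mathcal A^\dagger\,\mathcal P_{\mathcal R(P)} .
$$

*Proof.* By (3.1), both $MA$ and $L$ vanish on $\mathcal N(G)$. Hence $x$ solves (1.1) if and only if its component in $\mathcal R(G)=\mathcal N(G)^\perp$ solves (1.1) restricted to $\mathcal R(G)$. For $v\in\mathcal R(G)$, (3.1) gives

$$
\|M(Av-b)\|_2=\|\mathcal Av-\Pi b\|_{\mathcal Y},\qquad
\|Lv\|_2^2=\|v\|_{\mathcal X}^2-\|\mathcal Av\|_{\mathcal Y}^2 .
$$

By the first identity, the feasible $v$ are the least squares solutions of $\mathcal Av=\Pi b$. They share the same $\mathcal Av$ by (2.1). By the second identity, minimizing $\|Lv\|_2$ among them therefore means minimizing $\|v\|_{\mathcal X}$, and the only minimizer is $x^\dagger$. So the solution set is $x^\dagger+\mathcal N(G)$. Since $x^\dagger\in\mathcal N(G)^\perp$, it is the only element of this set in $\mathcal R(G)$ and the unique one of least 2-norm. ∎

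The theorem also covers the formulation of [6] with arbitrary positive semidefinite weights $P$ and $Q$: take $M=P^{1/2}$ and $L=Q^{1/2}$.

We did not use the optimality conditions of [6, Theorem 3.1(2)], but they too have a short proof. A vector $x$ is feasible if and only if $A^\top P(Ax-b)=0$, and then the feasible set is $x+\mathcal N(MA)$. It minimizes $\|L\cdot\|_2$ on this set if and only if $(Lx)^\top Lz=0$ for all $z\in\mathcal N(MA)=\mathcal N(A^\top PA)$. For such $z$ we have $(Lx)^\top Lz=x^\top Gz$, which gives the stated conditions.

### 3.2. Properties of the weighted pseudoinverse

In [3, 6] the matrix $A_{ML}^\dagger$ is also introduced by an explicit formula. To show that Theorem 3.1 holds under either definition without relying on [3], we include the usual verification of that formula.

**Proposition 3.2** (Eldén [3]). *With $N=\mathcal P_{\mathcal N(MA)}$, we have*

$$
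A_{ML}^\dagger=\big(I_n-(LN)^\dagger L\big)(MA)^\dagger M .
$$

*Proof.* Let $x_0=(MA)^\dagger Mb$. The feasible vectors are $x=x_0+z$ with $z\in\mathcal N(MA)$, and they satisfy $Lx=Lx_0+LNz$ and $\|x\|_2^2=\|x_0\|_2^2+\|z\|_2^2$. We therefore need the shortest minimizer of $\|Lx_0+LNz\|_2$ over $\mathcal N(MA)$. Over all of $\mathbb R^n$ the shortest minimizer is $-(LN)^\dagger Lx_0$, and this vector already lies in $\mathcal R(NL^\top)\subseteq\mathcal N(MA)$. ∎

Next we turn to the generalized Moore–Penrose equations [6, Theorem 3.7]. Write $\Gamma=\mathcal P_{\mathcal R(G)}=GG^\dagger=G^\dagger G$.

**Theorem 3.3.** *The matrix $A_{ML}^\dagger$ is the unique solution $X\in\mathbb R^{n\times m}$ of*

$$
\begin{aligned}
&\text{(a) } XAX=X, &\quad &\text{(b) } MAXA=MA, &\quad &\text{(c) } (PAX)^\top=PAX,\\
&\text{(d) } (GXAG^\dagger)^\top=XA, &\quad &\text{(e) } XM^\dagger M=X.
\end{aligned}
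$$

*Proof.* Equations (a) and (d) give $X=G^\dagger A^\top X^\top GX$, so $\Gamma X=X$. Together with (e), this shows that every solution has the form $X=S\Pi$ for a linear map $S:\mathcal Y\to\mathcal X$. Conversely, every $X$ of this form satisfies (e).

Fix such an $X$ and put $B=\Pi A=M^\dagger MA$, so that $B=\Pi B\Gamma$ by (3.1). Then $B$ and $X$ are the maps $\mathcal A$ and $S$, extended by zero on $\mathcal N(G)$ and $\mathcal N(P)$ respectively. Since $XA=XB$, $MA=MB$ and $PA=PB$, we may replace $A$ by $B$ in (a)–(d). This gives

$$
\begin{aligned}
\text{(a)}&\iff XBX=X &&\iff S\mathcal AS=S,\\
\text{(b)}&\iff BXB=B &&\iff \mathcal AS\mathcal A=\mathcal A,\\
\text{(c)}&\iff (BX)^\top P=P(BX) &&\iff (\mathcal AS)^*=\mathcal AS,\\
\text{(d)}&\iff (XB)^\top G=G(XB) &&\iff (S\mathcal A)^*=S\mathcal A .
\end{aligned}
$$

For the first equivalence in (b), multiply on the left by $M^\dagger$ or $M$. For the first in (d), multiply on the left by $G$ or $G^\dagger$, using $\Gamma B^\top=B^\top$ and $\Gamma X=X$. For the second equivalences in (c) and (d), read the matrices as bilinear forms. These vanish when either argument lies in $\mathcal N(P)$, respectively $\mathcal N(G)$, so it suffices to compare them on $\mathcal Y$, respectively $\mathcal X$.

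By Theorem 2.1, the four conditions on the right hold if and only if $S=\mathcal A^\dagger$. By Theorem 3.1, this means $X=A_{ML}^\dagger$. ∎

In [6], the five identities are verified separately, and uniqueness is then proved by a further chain of matrix identities. Here a single equivalence gives both.

The GSVD formula amounts to a choice of orthonormal basis of $\mathcal X$, a viewpoint taken from [7]. The GSVD of $\{MA,L\}$ [10] consists of orthogonal matrices $U_A$, $U_L$ and an invertible matrix $Z$ such that

$$
MA=U_A\Sigma_AZ^{-1},\qquad L=U_L\Sigma_LZ^{-1},\qquad \Sigma_A=(C_A\ \ 0),\qquad \Sigma_L=(S_L\ \ 0),
$$

where $C_A$ and $S_L$ have $r=\operatorname{rank}G$ columns and $C_A^\top C_A+S_L^\top S_L=I_r$.

**Corollary 3.4.** *With this notation, $A_{ML}^\dagger=\mathcal P_{\mathcal R(G)}Z\Sigma_A^\dagger U_A^\top M$.*

*Proof.* Let $Z_r$ be the first $r$ columns of $Z$, and put $W=\Gamma Z_r$. Then $W^\top GW=Z_r^\top GZ_r=I_r$, so the columns of $W$ are an orthonormal basis of $\mathcal X$. Also $MAW=MAZ_r=U_AC_A$. For $v=Wy$ we thus have

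$$
\|v\|_{\mathcal X}=\|y\|_2,\qquad \|\mathcal Av-\Pi b\|_{\mathcal Y}=\|C_Ay-U_A^\top Mb\|_2 .
$$

Theorem 3.1 gives $x^\dagger=WC_A^\dagger U_A^\top Mb$, and $WC_A^\dagger=\Gamma Z\Sigma_A^\dagger$. ∎

The case $M=I_m$ is the closed-form expression of [6].

## 4. Iterative computation of the weighted pseudoinverse

The generalized LSQR method of [6] adapts Golub–Kahan bidiagonalization [5] and LSQR [11] to the GLS problem. Starting from $v_0=0$, it computes

$$
\beta_1u_1=b,\qquad
\alpha_iv_i=G^\dagger A^\top Pu_i-\beta_iv_{i-1},\qquad
\beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i . \tag{4.1}
$$

Each $\alpha_i$ is the $G$-seminorm, and each $\beta_i$ the $P$-seminorm, of the corresponding right-hand side. The iterate $x_k$ minimizes $\|M(Ax-b)\|_2$ over $\mathcal V_k=\operatorname{span}\{v_1,\dots,v_k\}$.

In [6], exactness at termination is deduced from the optimality conditions for (1.1). With Theorem 3.1, the usual argument for LSQR suffices.

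**Theorem 4.1** ([6]). *Let $k\ge1$. Suppose that, in exact arithmetic, $\alpha_i,\beta_i>0$ for $i\le k$, and that $\beta_{k+1}=0$ or $\alpha_{k+1}=0$. Then $x_k=A_{ML}^\dagger b$.*

*Proof.* For $v\in\mathcal X$ and $u\in\mathbb R^m$, we have $\langle v,G^\dagger A^\top Pu\rangle_{\mathcal X}=v^\top A^\top Pu=\langle\mathcal Av,\Pi u\rangle_{\mathcal Y}$. Hence $G^\dagger A^\top Pu=\mathcal A^*\Pi u$, and (4.1) gives

$$
\mathcal A^*\Pi u_i=\alpha_iv_i+\beta_iv_{i-1},\qquad
\mathcal Av_i=\alpha_i\Pi u_i+\beta_{i+1}\Pi u_{i+1},
$$

where a term with zero coefficient is omitted. It follows that $\mathcal V_k\subseteq\mathcal R(\mathcal A^*)=\mathcal N(\mathcal A)^\perp$ and that $\mathcal A^*\Pi b=\alpha_1\beta_1v_1\in\mathcal V_k$. By the termination hypothesis, $\mathcal V_k$ is also invariant under $\mathcal A^*\mathcal A$.

The vector $\mathcal A^*(\mathcal Ax_k-\Pi b)$ therefore lies in $\mathcal V_k$. It is orthogonal to $\mathcal V_k$ because $x_k$ minimizes $\|\mathcal Av-\Pi b\|_{\mathcal Y}$ there, so it is zero. Thus $x_k$ is a least squares solution of $\mathcal Av=\Pi b$ orthogonal to $\mathcal N(\mathcal A)$ in $\mathcal X$, that is, $x_k=\mathcal A^\dagger\Pi b$. Theorem 3.1 completes the proof. ∎

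## 5. Conclusion

For real matrices of arbitrary rank, the identity $A_{ML}^\dagger=\mathcal A^\dagger\mathcal P_{\mathcal R(P)}$ rests on two observations: the GLS problem ignores $\mathcal N(G)$, and $x^\top Gx-\|Lx\|_2^2$ is constant on the feasible set. Once the identity is known, the generalized Moore–Penrose equations, the GSVD formula and the exactness of generalized LSQR at termination follow from the corresponding facts about an ordinary pseudoinverse.
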